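# Noisy blind deconvolution with an underspecified alphabet: a quantized bias for the complex Hankel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautherat and Gayraud estimate the noise level in complex blind deconvolution by the first zero of a pseudo-moment determinant whose order $p$ is the size of the input alphabet. We ask what this zero estimates when $p$ is large but the alphabet is larger. For the real determinant and a discrete signal with exponential moments, the bias disappears as $p\to\infty$. For the complex determinant it need not. If the input has weights $e^{-|x|^2/\nu}$ on a planar lattice of cell area $V$, and $\rho=\pi\nu/V$, the variance wrongly attributed to noise converges to exactly $\nu\lfloor\rho\rfloor/(\rho+\lfloor\rho\rfloor)$. For large finite constellations we find the order at which this bias vanishes. We also show that the criterion of infinite order characterizes both the noise level and the inverse filter if and only if $1/2<\rho<1$.

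## 1. Introduction

Consider observations from the model

$$Y_k=(u\star X)_k+\sigma_0W_k=\sum_{j\in\mathbb Z}u_jX_{k-j}+\sigma_0W_k,\qquad k\in\mathbb Z,\tag{1.1}$$

where $(X_k)$ is an unobserved discrete complex signal, $u$ is an unknown filter with inverse $\theta$, and $(W_k)$ is Gaussian noise whose level $\sigma_0$ is unknown.

When $X_0$ takes $p$ values and $p$ is known, the model is well understood. Gamboa & Gassiat [1996] treat the case without noise, and Gassiat & Gautherat [1998, 1999] handle noise through a penalized contrast. Gautherat & Gayraud [2007] dispense with the penalty. They filter the data, remove the effect of a trial noise level from the moments $\mathbb E Z^k\bar Z^j$, $0\le j,k\le p$, and raise that level until the resulting determinant vanishes for some filter. The real counterpart of this device is the estimator of Lindsay [1989] for normal mixtures, which Wu & Yang [2020] proved to be rate optimal. These guarantees all require the order of the determinant to be at least the number of support points.

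A receiver who does not know the alphabet will naturally take $p$ large and expect a small bias. With Lindsay's determinant this expectation is correct (see Section 6). To our knowledge, the question has not been raised for the complex determinant. We answer it for the lattice Gaussian, or Maxwell–Boltzmann, laws, which are the standard model of shaped QAM signals (Kschischang & Pasupathy [1993]).

Our main contribution is an exact formula for the limiting bias. It does not depend on the shape of the lattice, it jumps whenever a density parameter crosses an integer, and for dense lattices it is about half the signal power. The bias persists for finite constellations until $p$ reaches a definite fraction of their size.

The proofs use a duality that goes back to Rieffel [1988] and Janssen [1995]. It reduces the problem to the positivity of a Gaussian kernel with a phase factor. On the whole plane, this positivity is governed by the uncertainty principle (see Cordero, de Gosson & Nicola [2017]). On a lattice, special parameter values give Gram matrices of coherent states, which occur in Boca [1999], Luef & Manin [2009] and Kapit & Mueller [2010]. We need the entire region of positivity on a lattice, and Lemma 7.3 determines it. Its sufficiency part follows easily from those special cases. We know of no earlier statement of its necessity part, which we derive from an identity of Perelomov [1971].

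Section 2 gives the assumptions and the basic properties of the first zero, and Section 3 describes the estimator. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All proofs are in Section 7.

## 2. Assumptions and characterization

### 2.1. Assumptions

- **(M1)** The $X_k$ are i.i.d., and $\mathbb E e^{c|X_0|}<\infty$ for every $c$.
- **(M2)** The $W_k$ are i.i.d. circular complex Gaussian variables with $\mathbb E|W_0|^2=1$, independent of $(X_k)$.
- **(M3)** $u\in l_1(\mathbb Z)$, and $U(x)=\sum_k u_ke^{ikx}$ has no real zero. The candidate filters form a compact set $\Theta\subset l_1(\mathbb Z)\setminus\{0\}$ containing $\theta$. Filters may be complex.

These hold throughout. Let $\Lambda\subset\mathbb C$ be a lattice of cell area $V$, let $\Lambda'$ be a translate of it, and let $\nu>0$. Denote by $X$ a variable with

$$\mathbb P(X=x)\ \propto\ e^{-|x|^2/\nu},\quad x\in\Lambda',\qquad\text{and put }\rho=\pi\nu/V.$$

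We consider two kinds of input.

- **(G)** $X_0$ has the law of $X$.
- **(Q)** $X_0$ has the law of $X^R$, which is $X$ conditioned to lie in a finite set $\mathcal A_R\subset\Lambda'$. This set contains every point of $\Lambda'$ with $|x|\le R$ and lies in $\{\operatorname{Re}x\le R\}$. The lattice $\Lambda$ contains a nonzero imaginary point.

**Remark 2.1.** Assumption (Q) covers round constellations and square QAM constellations. For a lattice of fixed shape, $\mathbb E|X|^2/\nu\to1$ as $\rho\to\infty$, so $\nu$ is then close to the signal power.

### 2.2. Characterizations

Let $Z$ be a complex variable with all exponential moments. For real $t$, define a Hermitian form on polynomials, and its generating kernel, by

$$H_t^Z(P)=\sum_{j\ge0}\frac{(-t)^j}{j!}\,\mathbb E|P^{(j)}(Z)|^2,\qquad K^Z_t(z,w)=e^{-tz\bar w}\,\mathbb E\,e^{zZ+\bar w\bar Z}.$$

The matrix of $H_t^Z$ in the basis $1,x,\dots,x^p$ has entries

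$$\sum_l(-t)^l\,l!\binom jl\binom kl\,\mathbb E\,Z^{k-l}\bar Z^{j-l},$$

which are the coefficients of $z^k\bar w^j/(k!\,j!)$ in $K_t^Z$. For $Z=(s\star Y)_0$ and $t=\sigma^2\|s\|_2^2$, this is the pseudo-moment matrix $\tilde D(\sigma,s)$ of Gautherat & Gayraud [2007].

For $p\ge1$, let $t_p(Z)$ be the smallest nonnegative zero of its determinant. Put

$$\nu^*(Z)=\limsup_{|z|\to\infty}|z|^{-2}\log K_0^Z(z,z).$$

We call a kernel *positive* if it is positive semidefinite. Part (i) below is the complex form of an observation of Lindsay [1989].

**Lemma 2.1.**

(i) *The zero $t_p(Z)$ exists, and $H_t^Z\ge0$ on polynomials of degree at most $p$ if and only if $t\le t_p(Z)$. Hence $t_p(Z)$ decreases to a limit $t_\infty(Z)$, and $K_t^Z$ is positive if and only if $t\le t_\infty(Z)$.*

(ii) *For finite $p$, $t_p(Z)$ is a continuous function of the moments $\mathbb EZ^k\bar Z^j$, $j,k\le p$.*

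(iii) *For $p\le\infty$, $g\in\mathbb C$ and independent $Z,Z',W_0$,*

$$t_p(gZ)=|g|^2t_p(Z),\quad t_p(Z+\sigma W_0)=t_p(Z)+\sigma^2,\quad t_p(Z+Z')\ge t_p(Z)+t_p(Z').$$

(iv) *One has $t_\infty(Z)\le\nu^*(Z)$, so $t_\infty(Z)=0$ for bounded $Z$. If $Z$ has no density, then $t_\infty(Z)\le\nu^*(Z)/2$.*

## 3. Estimation procedure

Let $m(n)\to\infty$ with $m(n)=o(n)$, and let $\bar s$ be the restriction of $s$ to $[-m(n),m(n)]$. Form the matrix of Section 2.2 with $t=\sigma^2\|\bar s\|_2^2$ and the empirical law of $(\bar s\star Y)_k$, $m(n)<k\le n-m(n)$. Call its determinant $J_n(\sigma,s)$. The estimator of Gautherat & Gayraud, run at order $p$, is

$$\hat\sigma_{n,p}=\min\{\sigma\ge0:\ J_n(\sigma,s)=0\text{ for some }s\in\Theta\}.$$

We assume no relation between $p$ and the alphabet.

**Lemma 3.1.** *For fixed $p$, almost surely $\hat\sigma_{n,p}^2\to\sigma_0^2+\beta_p$ as $n\to\infty$, where*

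$$\beta_p=\min_{s\in\Theta}\frac{t_p((s\star u\star X)_0)}{\|s\|_2^2},\qquad \min_x|U(x)|^2\;t_p(X_0)\le\beta_p\le\frac{t_p(X_0)}{\|\theta\|_2^2}.$$

*In particular, $\beta_p=t_p(X_0)$ if $|U|\equiv1$, as in the mixture model $Y_k=X_k+\sigma_0W_k$.*

## 4. Main results

Set

$$\tau(\rho)=\frac{\lfloor\rho\rfloor}{\rho+\lfloor\rho\rfloor},$$

and let $\tau(\rho-)$ be its left limit.

**Theorem 4.1.** *For every lattice, every translate of it and every $\nu>0$,*

$$\lim_{p\to\infty}t_p(X)=\nu\,\tau(\rho).$$

At integer $\rho$, the bound $\nu^*/2$ of Lemma 2.1 (iv) is therefore attained.

**Corollary 4.1.** *Assume (G). If $\rho<1$, then $\beta_p\to0$ as $p\to\infty$. If $\rho\ge1$, then $\beta_p\ge\frac\nu3\min|U|^2$ for every $p$. If $|U|\equiv1$, then almost surely*

$$\lim_{p\to\infty}\lim_{n\to\infty}\hat\sigma^2_{n,p}=\sigma_0^2+\nu\,\tau(\rho).$$

For a finite alphabet the bias is zero once $p\ge|\mathcal A_R|$. The next result describes how it declines.

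**Theorem 4.2.** *Assume (Q), with $\Lambda'$ and $\nu$ fixed. Let $p,R\to\infty$ with $\nu p/R^2\to\lambda\in[0,\infty]$. If $\rho$ is not an integer, then*

$$t_p(X^R)\longrightarrow\nu\min\{\tau(\rho),(1-\lambda)_+\}.$$

*If $\rho$ is an integer, this expression bounds the upper limit from above, and the same expression with $\tau(\rho-)$ bounds the lower limit from below.*

**Corollary 4.2.** *In this regime, for every $\rho>1$, one has $\beta_p\to0$ if and only if $\lambda\ge1$. The critical order is asymptotic to $|\mathcal A_R|/\rho$ for round constellations and to $\pi|\mathcal A_R|/(4\rho)$ for square ones.*

The estimator was built on the fact that, for a $p$-point input, $t_p((s\star Y)_0)=\sigma_0^2\|s\|_2^2$ exactly when $s$ is the inverse filter up to scale and delay. Our last result decides when this remains true at infinite order.

**Theorem 4.3.** *Assume (G).*

(i) *The equivalence*

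$$t_\infty((s\star Y)_0)=\sigma_0^2\|s\|_2^2\iff s=\theta\text{ up to scale and delay}$$

*holds for all nonzero $s\in l_1(\mathbb Z)$ if and only if $1/2<\rho<1$.*

(ii) *If $\rho$ is an integer, then $t_\infty((g\star X)_0)=\nu\|g\|_2^2/2$ for every finitely supported $g$. The criterion then cannot distinguish between residual filters of finite length and equal energy.*

## 5. Numerical illustration

The values below are computed from the formulas; no simulation is involved.

| $\rho$ | 0.99 | 1 | 1.5 | 1.99 | 2 | 2.5 | 10.5 |
|---|---|---|---|---|---|---|---|
| $\tau(\rho)$ | 0 | 0.5 | 0.4 | 0.334 | 0.5 | 0.444 | 0.488 |

Take $\Lambda'=\mathbb Z[i]+(1+i)/2$ and $\nu=1/\pi$, so that $\rho=1$. The four QPSK points $(\pm1\pm i)/2$ carry $99.6\%$ of the law of $X$. We compare $X$ with the uniform law on these four points.

By symmetry, both matrices are diagonal for $p\le3$. For QPSK, $1/(2t_p)$ is then the largest zero of the Laguerre polynomial of degree $p$. For $X$, one has $\mathbb E|X|^2\approx0.50746$ and $\mathbb E|X|^4\approx0.27240$. The number $t_2(X)$ is the smaller root of $\mathbb E|X|^4-4t\,\mathbb E|X|^2+2t^2$, about $0.1592$. By Theorem 4.1, all later values lie between this root and $1/(2\pi)\approx0.1592$.

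| $p$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $t_p(\mathrm{QPSK})$ | 0.500 | 0.146 | 0.079 | 0 |
| $t_p(X)$ | 0.507 | 0.159 | 0.159 | 0.159 |

Outer symbols of total probability $0.4\%$ thus cause $31\%$ of the signal power to be read as noise, however large the order.

## 6. Discussion

**• Real and complex determinants.** Let $Z$ be real with exponential moments, and suppose that all of Lindsay's Hankel matrices are positive at some level $t>0$. Hamburger's theorem gives a law whose convolution with $\mathcal N(0,t)$ has the moments of $Z$, and hence is the law of $Z$. This is impossible for discrete $Z$. The real determinant, applied to the real part of the equalized signal, therefore has no limiting bias.

**• Pseudo-moments beyond the true noise level.** Gautherat & Gayraud [2007, Remark 2.2] point out that it is unclear whether the pseudo-moments are moments when $\sigma>\sigma_0$. Take (G), $s=\theta$ and $0<(\sigma^2-\sigma_0^2)\|\theta\|_2^2\le\nu\tau(\rho)$. Their matrices are then positive at every order. Yet they are the moments of no law, since otherwise $X$ would have a Gaussian component.

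**• Scope.** The sample size tends to infinity before $p$ does, and we give no rates for an order $p(n)$. Theorem 4.3 concerns the population criterion. At integer $\rho$, Theorem 4.2 gives only bounds when $\lambda<1-\tau(\rho-)$.

## 7. Proofs

We omit the superscript $Z$ when it is clear. We often use Schur's theorem that a pointwise product of positive kernels is positive. It implies that multiplying by a positive kernel with unit diagonal preserves an inequality $M\succeq AI$.

**Proof of Lemma 2.1.** The binomial formula gives

$$H_{t-\varepsilon}(P)=\sum_j\frac{\varepsilon^j}{j!}H_t(P^{(j)}).$$

If $H_t\ge0$ in degree at most $p$ and $\varepsilon>0$, then $H_{t-\varepsilon}$ is positive definite there, because the term $j=\deg P$ is positive. Also $H_0\ge0$, while $H_t(x-\mathbb EZ)=\operatorname{Var}Z-t$.

So the set of $t$ with $H_t\ge0$ in degree at most $p$ is a half-line $(-\infty,t^*]$ with $t^*\ge0$. The form is definite for $t<t^*$ and singular at $t^*$. Hence $t^*=t_p$. An entire kernel is positive exactly when all its Taylor coefficient matrices are, which completes (i).

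Definiteness at a given $t<t_p$, and a negative value at a given $t>t_p$, both survive small changes in the moments. This gives (ii).

For (iii), use

$$K^{gZ}_{|g|^2t}(z,w)=K_t^Z(gz,gw),\qquad K_t^{Z+\sigma W_0}=K^Z_{t-\sigma^2},\qquad K^{Z+Z'}_{t+t'}=K^Z_tK^{Z'}_{t'}.$$

Positivity up to order $p$ means that the truncated kernel is a sum of terms $f(z)\overline{f(w)}$, and this property passes to products.

If $K_t$ is positive, its $2\times2$ minors give

$$|K_0(z,w)|^2\le K_0(z,z)\,K_0(w,w)\,e^{-t|z-w|^2}.\tag{7.1}$$

If $t>\nu^*$, taking $w=0$ shows that $\mathbb Ee^{zZ}\to0$ at infinity, contrary to Liouville's theorem. If $t>\nu^*/2$, taking $w=-z$ shows that the characteristic function $K_0(z,-z)$ is integrable, so $Z$ has a density. ∎

**Proof of Lemma 3.1.** By definition, $\hat\sigma^2_{n,p}$ is the minimum over $\Theta$ of the empirical value of $t_p$ divided by $\|\bar s\|_2^2$. For $h$ supported in $[-m(n),m(n)]$, Young's inequality gives

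$$\sum_{m(n)<k\le n-m(n)}|(h\star Y)_k|^{2p}\le\|h\|_1^{2p}\sum_{k=1}^n|Y_k|^{2p}.$$

Work on the almost sure event where the ergodic theorem holds for the moments of $h\star Y$, for all finitely supported $h$ with coefficients in $\mathbb Q[i]$. Let $s_n\to s$ in $\Theta$. Approximating $s$ by such filters shows that the empirical moments associated with $\bar s_n$ converge to those of $(s\star Y)_0$.

By Lemma 2.1 (ii) and compactness, the empirical ratio converges uniformly on $\Theta$. By Lemma 2.1 (iii), its limit is $\sigma_0^2+t_p((s\star u\star X)_0)/\|s\|_2^2$.

The choice $s=\theta$ gives the upper bound on $\beta_p$. For the lower bound, Lemma 2.1 (iii) gives $t_p((g\star X)_0)\ge\|g\|_2^2\,t_p(X_0)$, and $\|s\star u\|_2\ge\min|U|\,\|s\|_2$. ∎

### 7.1. Three lemmas

By scaling, we assume from now on that $\nu=1$. For $0\le t<1/2$, write

$$\kappa=1-t,\qquad r=t/\kappa\in[0,1),\qquad P_\kappa(\zeta)=P(\sqrt\kappa\,\zeta),\qquad[z,w]=\operatorname{Im}(z\bar w).$$

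Note that $1/\kappa=1+r$.

Let $\mathcal F$ be the Fock space of entire functions with $\|F\|^2=\pi^{-1}\int|F(\zeta)|^2e^{-|\zeta|^2}d\zeta<\infty$, where $d\zeta$ is area measure. Polynomials are dense in $\mathcal F$. Put $e_z(\zeta)=e^{z\zeta}$. The operators

$$D(\alpha)F(\zeta)=e^{\alpha\zeta-|\alpha|^2/2}F(\zeta-\bar\alpha)$$

are unitary and satisfy

$$D(\alpha)D(\alpha')=e^{i[\alpha,\alpha']}D(\alpha+\alpha'),\qquad\langle D(\alpha)e_z,e_w\rangle=e^{z\bar w+\alpha\bar w-z\bar\alpha-|\alpha|^2/2}.\tag{7.2}$$

The first lemma adapts the duality of Rieffel and Janssen to pseudo-moments.

**Lemma 7.1.** *Let $G\subset\mathbb C$ be a finitely generated additive group, and suppose that*

$$K^Z_0(z,w)=e^{z\bar w}\sum_{\omega\in G}\varphi(\omega)\,e^{-|\omega|^2+\omega\bar w-z\bar\omega},\tag{7.3}$$

*where $\varphi(-\omega)=\overline{\varphi(\omega)}$ and $\sum|\varphi(\omega)|e^{-\varepsilon|\omega|^2}<\infty$ for all $\varepsilon>0$. Define on $G$ the kernel*

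$$M_r(\omega,\omega')=\varphi(\omega-\omega')\exp\Big\{-\frac{1-r}2|\omega-\omega'|^2+i(1+r)[\omega,\omega']\Big\}.$$

*For $A\ge0$, one has $H_t^Z(P)\ge A\|P_\kappa\|^2$ for all polynomials $P$ if and only if $M_r\succeq AI$.*

*Proof.* Put $D_\omega=D(\omega/\sqrt\kappa)$ and $f(\omega)=\varphi(\omega)e^{-(1-r)|\omega|^2/2}-A\mathbf 1_{\omega=0}$. The series $S=\sum f(\omega)D_\omega$ converges absolutely in norm. By (7.2),

$$K_t(z,w)=\langle(S+A)e_{\sqrt\kappa z},e_{\sqrt\kappa w}\rangle.$$

Comparing Taylor coefficients gives $H_t(P)-A\|P_\kappa\|^2=\langle SP_\kappa,P_\kappa\rangle$. It remains to show that $S\succeq0$ if and only if $M:=M_r-AI\succeq0$.

If $M\succeq0$, then for each finite $E\subset G$,

$$0\preceq\frac1{|E|}\sum_{\omega,\omega'\in E}M(\omega,\omega')D_\omega D_{\omega'}^*=\sum_\omega\frac{|E\cap(E+\omega)|}{|E|}f(\omega)D_\omega.$$

Along growing cubes in $G\cong\mathbb Z^d$, the right side tends to $S$.

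Conversely, let $T=\sum h(\omega)D_\omega$ with $h$ summable. By (7.2), the mean of $e^{-|z|^2}\langle Te_z,e_z\rangle$ over large discs tends to $h(0)$. So $T\succeq0$ implies $h(0)\ge0$. If $S\succeq0$, apply this to $T=Q^*SQ$, where $Q=\sum c_\omega D_\omega$ is a finite sum. In this case $h(0)=\sum\bar c_\omega M(\omega,\omega')c_{\omega'}$. ∎

Now let $L$ be a lattice of cell area one, so that $[\ell,\ell']\in\mathbb Z$ on $L$. Let $\epsilon(\ell)=1$ on $2L$ and $\epsilon(\ell)=-1$ elsewhere on $L$. Then

$$\epsilon(\ell+\ell')=\epsilon(\ell)\epsilon(\ell')(-1)^{[\ell,\ell']}.$$

We use a classical consequence of Legendre's relation (see Perelomov [1971]). The Weierstrass sigma function of $L$, multiplied by a suitable factor $e^{cz^2}$, is an entire function $\psi$ whose zeros are simple and are exactly the points of $L$, and

$$\psi(z+\ell)=\epsilon(\ell)\,e^{\pi z\bar\ell+\pi|\ell|^2/2}\,\psi(z),\qquad\ell\in L.\tag{7.4}$$

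The next lemma is a theta function identity. Its case $w=0$ is Perelomov's identity.

**Lemma 7.2.** *Put $c_\ell=\epsilon(\ell)e^{-\pi|\ell|^2/2}$. There is $C\ne0$ such that*

$$\Phi(z,w):=\sum_{\ell\in L}c_\ell\,e^{\pi z\bar\ell+\pi\bar w\ell}=C\,e^{\pi z\bar w}\,\psi(z)\overline{\psi(w)}.$$

*Proof.* Shifting the summation index shows that $z\mapsto e^{-\pi z\bar w}\Phi(z,w)$ satisfies (7.4). Its quotient by $\psi$ is elliptic with at most one simple pole per cell, and is therefore constant in $z$. The symmetry $\Phi(z,w)=\overline{\Phi(w,z)}$ gives the factorization. Finally, $\Phi(z,-z)=\sum c_\ell e^{2\pi i[z,\ell]}$ is a nonzero Fourier series, so $C\neq0$. ∎

For real $a,b$, define

$$N_{a,b}(z,w)=\exp\Big\{-\frac\pi2(a-b)|z-w|^2+i\pi(a+b)[z,w]\Big\}.$$

This is the kernel $e^{\pi az\bar w-\pi b\bar zw}$ normalized to have unit diagonal. It is therefore positive on $\mathbb C$ when $b\le0\le a$. Moreover $N_{a,b}N_{a',b'}=N_{a+a',b+b'}$, and $N_{k,k}=1$ on $L\times L$ for every integer $k$.

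**Lemma 7.3.** *Let $b<a$. The kernel $N_{a,b}$ is positive on $L$ if and only if the interval $[b,a]$ contains an integer. If the open interval $(b,a)$ contains an integer, then $N_{a,b}\succeq AI$ on $L$ for some $A>0$.*

*Proof.* If $b\le k\le a$ with $k$ an integer, then $N_{a,b}=N_{a-k,b-k}$ on $L$, and this kernel is positive.

If both inequalities are strict, then for small $\delta>0$ we have, on $L$,

$$N_{a,b}(z,w)=e^{-\pi\delta|z-w|^2}N_{a-k-\delta,\,b-k+\delta}(z,w).$$

The first factor dominates some $AI$ with $A>0$, because its Fourier series is a periodized Gaussian and so is bounded away from zero. The second factor is positive with unit diagonal. This proves the last assertion.

Suppose now that $[b,a]$ contains no integer and that $N_{a,b}$ is positive on $L$. Subtracting an integer, we may assume $0<b<a<1$. For $0\le y\le b$, the kernel $N_{a,y}=N_{a,b}N_{0,y-b}$ is positive on $L$. Hence

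$$q(y):=\sum_{\ell,\ell'\in L}c_\ell c_{\ell'}\,e^{\pi a\ell\bar\ell'-\pi y\bar\ell\ell'}\ge0.$$

Since $a<1$, this series and its derivative converge absolutely and uniformly on $[0,b]$. Lemma 7.2 gives $q(0)=\sum_\ell c_\ell\Phi(a\ell,0)=0$. On the other hand,

$$q'(0)=-\pi\sum_{j\ge0}\frac{(\pi a)^j}{j!}\Big|\sum_\ell c_\ell\,\ell\,\bar\ell^{\,j}\Big|^2.$$

The inner sums do not all vanish, because

$$\pi\sum_\ell c_\ell\,\ell\, e^{\pi z\bar\ell}=\partial_{\bar w}\Phi(z,0)=C\,\overline{\psi'(0)}\,\psi(z)\not\equiv0.$$

Thus $q'(0)<0$, and $q(y)<0$ for small $y>0$. This is a contradiction. ∎

### 7.2. Proofs of the main results

**Proof of Theorem 4.1.** The dual lattice

$$G=\{\omega:\operatorname{Im}(\omega x)\in\pi\mathbb Z\text{ for all }x\in\Lambda\}$$

has cell area $\pi^2/V=\pi\rho$. Write $G=\sqrt{\pi\rho}\,L$. We have

$$\int e^{-|x|^2+(z+\omega)x+(\bar w-\bar\omega)\bar x}\,dx=\pi\, e^{(z+\omega)(\bar w-\bar\omega)}.$$

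Poisson summation therefore shows that $X$ satisfies (7.3) with $\varphi=C_1\chi$. Here $C_1>0$, and $\chi$ is a character of $G$ determined by the translate $\Lambda'$. In particular $K_0^X(z,z)=O(e^{|z|^2})$, so $\nu^*(X)\le1$, and Lemma 2.1 (iv) gives $t_\infty(X)\le1/2$.

For $\omega=\sqrt{\pi\rho}\,\ell$ and $\omega'=\sqrt{\pi\rho}\,\ell'$,

$$M_r(\omega,\omega')=C_1\,\chi(\omega)\overline{\chi(\omega')}\,N_{\rho,\rho r}(\ell,\ell').\tag{7.5}$$

By Lemmas 7.1 and 7.3, for $0\le t<1/2$,

$$t\le t_\infty(X)\iff\rho r\le\lfloor\rho\rfloor\iff t\le\tau(\rho).$$

Both $t_\infty(X)$ and $\tau(\rho)$ lie in $[0,1/2]$, so they are equal. ∎

**Proof of Theorem 4.2.** Fix $0<t<1/2$. Put $\Gamma_qF(\zeta)=F(q\zeta)$ and

$$B_q(x)=D(\sqrt\kappa\,\bar x)\,\Gamma_q\,D(\sqrt\kappa\,\bar x)^*.$$

Up to normalization, these are the operators of Cahill & Glauber [1969]. A direct computation gives

$$\langle B_{-r}(x)e_{\sqrt\kappa z},e_{\sqrt\kappa w}\rangle=e^{-|x|^2+zx+\bar w\bar x-tz\bar w}.\tag{7.6}$$

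Since $\Gamma_q$ is diagonal on monomials with eigenvalues $q^j$, we have $-B_r(x)\preceq B_{-r}(x)\preceq B_r(x)$. With $\gamma=(1-r)/r>0$, a change of variables gives

$$\langle B_r(x)F,F\rangle=\frac1{\pi r}\int|F(\zeta)|^2e^{-|\zeta|^2}e^{-\gamma|\zeta-\sqrt\kappa x|^2}d\zeta.\tag{7.7}$$

So for every subset $E$ of a translate of $\Lambda$, the series $\Sigma_E=\sum_{x\in E}B_{-r}(x)$ converges weakly, with norm bounded independently of $E$. By (7.6), for the law on $E$ with weights $e^{-|x|^2}$, the form $H_t(P)$ is a positive multiple of $\langle\Sigma_EP_\kappa,P_\kappa\rangle$.

**• Lower bound.** Let $0<t<\min\{\tau(\rho-),1-\lambda\}$. Then $(\rho r,\rho)$ contains the integer $\lceil\rho\rceil-1$. By (7.5) and Lemmas 7.1 and 7.3, $\Sigma_{\Lambda'}\succeq AI$ for some $A>0$.

Choose $\lambda'$ with $\lambda<\lambda'<\kappa$. The function

$$\zeta\mapsto\sum_{x\in\Lambda',\,|x|>R}e^{-\gamma|\zeta-\sqrt\kappa x|^2}$$

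is bounded uniformly in $R$, and tends to zero uniformly on the disc $|\zeta|^2\le\lambda'R^2$.

Monomials are orthogonal on the complement of this disc. Hence, if $\deg F\le p$, the fraction of $\|F\|^2$ carried by the complement is at most $\mathbb P(\mathrm{Gamma}(p+1)>\lambda'R^2)$, which tends to zero. By (7.7), uniformly over such $F$,

$$\langle\Sigma_{\mathcal A_R}F,F\rangle\ge(A-o(1))\|F\|^2.$$

Thus $t_p(X^R)\ge t$ eventually.

**• Upper bound.** For fixed $p_0$, eventually $t_p(X^R)\le t_{p_0}(X^R)$, and the latter tends to $t_{p_0}(X)$. Theorem 4.1 then gives $\limsup t_p(X^R)\le\tau(\rho)\le1/2$.

Suppose that this upper limit exceeds $(1-\lambda)_+$. Then there is $t\in(0,1/2)$ with $\kappa<\lambda$ such that $t\le t_p(X^R)$ along a subsequence.

Choose $x_R\in\mathcal A_R$ with $|x_R-R|$ bounded. Along a further subsequence, the indicators of the sets $\mathcal A_R-x_R\subset\Lambda$ converge pointwise to the indicator of a set $E$. This set contains $0$, and $\operatorname{Re}x$ is bounded above on it.

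Let $F$ be a finite combination of the functions $e_z$, and put $F_R=D(\alpha_R)F$ with $\alpha_R=\sqrt\kappa\,\bar x_R$. The function $D(\alpha_R)e_z$ is a multiple of $e_{z+\alpha_R}$. The fraction of its squared norm in degrees above $p$ is the probability that a Poisson variable of mean $|z+\alpha_R|^2\sim\kappa R^2$ exceeds $p$. This tends to zero because $\kappa<\lambda$.

So $F_R$ is within $o(1)$ of a polynomial of degree at most $p$. Using the uniform bound on $\Sigma_{\mathcal A_R}$, and then dominated convergence,

$$0\le\lim\langle\Sigma_{\mathcal A_R}F_R,F_R\rangle=\lim\langle\Sigma_{\mathcal A_R-x_R}F,F\rangle=\langle\Sigma_EF,F\rangle.$$

By (7.6), the law on $E$ with weights $e^{-|x|^2}$ has a positive kernel $K_t$, and so satisfies (7.1).

Let $i\delta$ generate $\Lambda\cap i\mathbb R$. The set $\operatorname{Re}\Lambda$ is discrete, so $E$ has a rightmost column, and $e^{2\pi x/\delta}$ is constant on that column. Take $w=\mu$ and $z=\mu+2\pi/\delta$, and let $\mu\to+\infty$. The rightmost column dominates each of the three sums in (7.1), whence

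$$\frac{|K_0(z,w)|^2}{K_0(z,z)K_0(w,w)}\longrightarrow1.$$

This contradicts the bound $e^{-4\pi^2t/\delta^2}<1$ given by (7.1). ∎

**Proof of Corollaries 4.1 and 4.2.** Combine the two theorems with Lemma 3.1. One has $\tau(\rho)>1/3$ for $\rho\ge1$, and $\tau(\rho-)>0$ for $\rho>1$. The number of points is asymptotic to $\pi R^2/V$ for the disc and to $4R^2/V$ for the square. ∎

**Proof of Theorem 4.3.** Put $g=s\star u$, which ranges over all nonzero elements of $l_1(\mathbb Z)$. By Lemma 2.1 (iii), the equivalence in (i) says that $t_\infty((g\star X)_0)=0$ exactly when $g$ has a single nonzero coefficient. By Theorem 4.1, such filters give zero if and only if $\rho<1$. It remains to study filters with at least two nonzero coefficients.

Let $Z=g_1X_1+g_2X_2$ with $|g_1|^2+|g_2|^2=1$ and $0<|g_2|\le|g_1|$. Multiplying the Poisson expansions of the two terms gives (7.3) on the group $\bar g_1G+\bar g_2G$, with

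$$\varphi(\omega)=C_1^2\sum_{\bar g_1\omega_1+\bar g_2\omega_2=\omega}\chi(\omega_1+\omega_2)\,e^{|\omega|^2-|\omega_1|^2-|\omega_2|^2}.\tag{7.8}$$

The summability condition of Lemma 7.1 holds because $|\omega|^2\le|\omega_1|^2+|\omega_2|^2$.

**• The case $\rho>1/2$.** We use the theorem of Seip & Wallstén [1992]: if $\Xi\subset\mathbb C$ is uniformly separated and has lower uniform density greater than $1/\pi$, then for some $A_0>0$,

$$\sum_{z\in\Xi}|F(z)|^2e^{-|z|^2}\ge A_0\|F\|^2\qquad\text{for all }F\in\mathcal F.$$

Tile the plane by squares of side $\Delta$. For the square with centre $z_0$, choose $x_1\in\Lambda'$ nearest to $\bar g_1z_0$. Keep those points $z=g_1x_1+g_2x_2$, $x_2\in\Lambda'$, that lie in the square at distance at least $1$ from its boundary.

The union $\Xi$ of the points kept is uniformly separated. As $\Delta\to\infty$, its lower density tends to

$$\frac1{|g_2|^2V}\ge\frac{2\rho}\pi>\frac1\pi.$$

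Fix $\Delta$ so large that the theorem applies. For the points of $\Xi$,

$$|x_1|^2+|x_2|^2=|z|^2+|x_1-\bar g_1z|^2/|g_2|^2,$$

and the last term is bounded. Hence $e^{|z|^2}\mathbb P(Z=z)$ is bounded below on $\Xi$ by a positive constant. It follows that $H_0^Z(P)\ge A\|P\|^2$ for some $A>0$, and Lemma 7.1 gives $M_0\succeq AI$.

By Schur's theorem, the pointwise product $M_0N_{r/\pi,0}$ also dominates $AI$. It differs from $M_r$ by a Hermitian kernel whose absolute row sums equal

$$\sum_\omega|\varphi(\omega)|\big(e^{-(1-r)|\omega|^2/2}-e^{-(1+r)|\omega|^2/2}\big).$$

This tends to zero with $r$. So $M_r\succeq0$ for small $r>0$, and $t_\infty(Z)>0$. By Lemma 2.1 (iii), $t_\infty((g\star X)_0)>0$ for every $g$ with at least two nonzero coefficients.

**• The case $\rho\le1/2$.** Take $g_1=g_2=1/\sqrt2$. We show that $t_\infty(Z)=0$.

Write $\omega=\sqrt{2\pi\rho}\,z$ with $z\in\frac12L$. By (7.8), $\varphi$ is the product of $C_1^2$, a character, and the positive $L$-periodic function

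$$h(z)=\sum_{\ell\in L}e^{-2\pi\rho|z-\ell|^2}.$$

If $t_\infty(Z)>0$, Lemma 7.1 shows that $h(z-z')N_{2\rho,2\rho r}(z,z')$ is positive on $\frac12L$ for some $r\in(0,1)$. For $\rho<1/2$, restricting this kernel to $L$ contradicts Lemma 7.3.

For $\rho=1/2$, the kernel $T(z,z')=h(z-z')e^{\pi z\bar z'-\pi r\bar zz'}$ is positive on $\frac12L$, and

$$\sum_{\ell\in L}T(z,\ell)\,c_\ell=h(z)\,\Phi(z,-rz).$$

By Lemma 7.2 this vanishes for $z\in L$. Hence $\sum_{\ell,\ell'}c_\ell T(\ell,\ell')c_{\ell'}=0$, the series being absolutely convergent since $0<r<1$. The Cauchy–Schwarz inequality for $T$, applied to finite partial sums, then forces $\Phi(z,-rz)=0$ for every $z\in\frac12L$.

Take $z$ to be half of a primitive vector of $L$. Neither $z$ nor $rz$ lies in $L$, so this contradicts Lemma 7.2. Part (i) is proved.

**• Integer $\rho$.** Lemma 2.1 (iii) and Theorem 4.1 give $t_\infty((g\star X)_0)\ge\|g\|_2^2/2$. For finitely supported $g$, the variable $(g\star X)_0$ is discrete and satisfies $\nu^*\le\|g\|_2^2$. Lemma 2.1 (iv) gives the opposite inequality. ∎
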